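# How Large a Hash Preserves the Clusters of K-means?

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for K-means on hashed features concern the value of the objective, whereas a user receives a partition. We ask how large the hash must be before some near-optimal algorithm returns almost the same clusters with and without hashing, on every data set. For a small fixed additive error and a small fixed fraction of relabeled points, the answer is $\tilde\Theta(K^2)$ buckets, although $O(K)$ buckets preserve the objective of every clustering. With polylogarithmically many hash functions, or with a Gaussian projection, $\tilde O(K)$ dimensions suffice. For algorithms that look only at distances, every data-independent linear map needs $\Omega(K)$ dimensions. This is exponentially more than the $O(\log K)$ known to preserve the objective.

## 1 Introduction

Documents are often hashed into a smaller feature space before they are clustered. Senuma (2011) supported this practice in two ways. He proved that feature hashing changes the residual sum of squares (RSS) of a fixed clustering by a small additive amount. He also ran an experiment, scored by which pairs of documents share a cluster.

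These two kinds of evidence concern different objects, since clusterings of equal RSS may have little in common. Take the corners of a rectangle that is nearly a square, with $K=2$. An arbitrarily small distortion can turn the optimal cut by a right angle and relabel half of the points. Thus no hash size preserves the exact optimum on all inputs.

An approximate algorithm, however, may use its random seed to settle near-ties. So we ask: *at what hash size can a near-optimal algorithm give the same clusters whether or not its input was hashed?* Two users of such an algorithm who share a seed would agree even if they chose different hash functions.

We answer the question up to logarithmic factors, with no separation assumption on the data. For inputs in the unit ball and small constant errors, the dimensions are as follows.

| Map | Preserving every RSS (known) | Preserving the clusters (this paper) |
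|---|---|---|
| Feature hashing | $O(K)$ | $\Omega(K^2)$ and $O(K^2\log^3K)$ |
| Gaussian projection | $O(\log K)$ | $\Omega(K)$ and $O(K\log^3K)$ |

The upper bounds do not depend on the number of points or features, and $O(\log^2K)$ hash functions attain the Gaussian one. We also give a version with multiplicative error. The results are information-theoretic: our algorithm takes time exponential in $K$, and the lower bounds hold regardless of running time.

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $|y|$ for the Hamming weight of a binary vector, and TV for total variation distance. The letter $C$ denotes a sufficiently large absolute constant.

### 2.2 K-means

A clustering of $X=(x_1,\dots,x_N)$ is a map $\omega:[N]\to[K]$. Its objective $\mathrm{RSS}(\omega)$ is the total squared distance from the points to the means of their clusters. We always measure it in the original space, and write OPT for its minimum.

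Let $\mathrm{dist}(\omega,\omega')$ be the fraction of indices on which two clusterings differ, minimized over renamings of the clusters. If $N\ge2K$ and all clusters have size $O(N/K)$, the pairwise precision and recall of one clustering against the other are $1-O(\mathrm{dist})$.

A *rule* $A(X,r)$ computes a clustering from the inputs and a random seed $r$. It is *distance-based* if, like K-means, it depends on $X$ only through the pairwise distances.

**Definition 2.1.** Let $\phi$ be a random linear map independent of $r$. A rule is *$(\epsilon,\delta)$-faithful* for $\phi$ if, for every $X$ in the unit ball,
$$\mathbb E\,\mathrm{RSS}(A(X,r))\le \mathrm{OPT}+\epsilon N,\qquad \mathbb E\,\mathrm{dist}\big(A(X,r),A(\phi X,r)\big)\le\delta .$$

The hashed output then has expected RSS at most $\mathrm{OPT}+(\epsilon+4\delta)N$.

### 2.3 Hashing and the objective

*Feature hashing* (Weinberger et al., 2009) sends each standard basis vector independently to one of the $2m$ signed basis vectors of $\mathbb R^m$, chosen uniformly. *Hashing with $s$ functions* concatenates $s$ independent such maps of size $m/s$ and divides by $\sqrt s$. A *Gaussian projection* has independent $\mathcal N(0,1/m)$ entries. All three satisfy
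$$\mathbb E\big(\|\phi x\|^2-\|x\|^2\big)^2\le 2\|x\|^4/m. \tag{1}$$

Put $\pi(\tau)=\sup_{\|x\|=1}\Pr(|\|\phi x\|^2-1|>\tau)$. By (1), $\pi(\tau)\le2/(m\tau^2)$. A Gaussian projection has $\pi(\tau)\le\delta'$ once $m\ge C\tau^{-2}\log(1/\delta')$. Kane and Nelson (2014) proved the same for hashing with a suitable $s=O(\tau^{-1}\log(1/\delta'))$.

Cohen et al. (2015) used the identity $\mathrm{RSS}(\omega)=\mathrm{tr}((I-\Pi_\omega)G)$ to control all clusterings at once. Here $G$ is the Gram matrix and $\Pi_\omega$ is a projection of rank at most $K$. If hashing turns $G$ into $G'$, every RSS changes by at most $|\mathrm{tr}(G'-G)|+\sqrt K\|G'-G\|_F$. In the unit ball this has expectation $O(N\sqrt{K/m})$.

Makarychev et al. (2019) showed that $O(\epsilon^{-2}\log(K/\epsilon))$ Gaussian dimensions preserve every RSS within a factor $1\pm\epsilon$. Becchetti et al. (2019) independently obtained a slightly weaker bound. These results do not control which near-optimal clustering is returned.

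### 2.4 Stable algorithms

Impagliazzo et al. (2022) called an algorithm *replicable* if two runs with one seed agree on independent samples. Esfandiari et al. (2023) constructed replicable clustering algorithms, and theirs is the closest setting to ours. There the sample varies, and any projection is part of the shared seed. Here the data are fixed and the projection varies.

Yoshida and Ito (2022) studied the sensitivity of clustering to deleting a point. Kumabe and Yoshida (2023) studied Lipschitz dependence of graph algorithms on weights, and Liu et al. (2024) obtained such dependence by regularizing a relaxation and rounding it. Our method follows that pattern. Fleming and Yoshida (2024) proved sensitivity lower bounds for approximation algorithms using probabilistically checkable proofs.

We round by correlated sampling (see Kleinberg and Tardos, 2002). Given independent standard exponential variables $E_j$, the *race* for a distribution $Q$ returns $\arg\min_jE_j/Q_j$, which has law $Q$. Races for $Q$ and $Q'$ with the same variables both return $j$ with probability at least $\min(Q_j,Q'_j)/\sum_l\max(Q_l,Q'_l)$. Hence they disagree with probability at most $2\,\mathrm{TV}(Q,Q')$.

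## 3 Method

Given $0<\epsilon\le1/2$, set
$$t=\lceil1/\epsilon\rceil,\quad P=Kt^2,\quad L=P^t,\quad \ell=\ln L,\quad \theta=\frac\epsilon\ell,\quad p=1+\theta,\quad\lambda=\frac{\epsilon}{2K\ell}.$$
The rule has three steps, and takes all its randomness from the seed.

1. Draw a *pool* of $P$ independent uniform indices. For each $T\in[P]^t$, let $\mu_T$ be the mean of the corresponding pool points. Put $a_{iT}=1+\min(\|x_i-\mu_T\|^2,4)$.

2. A *plan* consists of distributions $z_1,\dots,z_N$ on pairs $(\mathbf T,k)$, where $\mathbf T=(T_1,\dots,T_K)$ and $k\in[K]$, that all give $\mathbf T$ the same marginal $Q$. Write $u_{iT}=\Pr_{z_i}(T_k=T)$. Find the plan minimizing
$$\frac1N\sum_{i}\Big(\sum_T(a_{iT}u_{iT})^p-\lambda\,\mathrm{Ent}(z_i)\Big),$$
where Ent is Shannon entropy in nats.

3. Choose $\mathbf T$ by a race for $Q$. Then label each $i$ by its own race for $z_i(\cdot\mid\mathbf T)$.

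The objective is strictly convex. Its minimizer is strictly positive, because entropy has infinite slope at zero. The rule is distance-based, since
$$\|x-\mu_T\|^2=\frac1t\sum_{y\in T}\|x-y\|^2-\frac1{2t^2}\sum_{y,y'\in T}\|y-y'\|^2. \tag{2}$$

The entropy term plays the same role as in the exponential mechanism (McSherry and Talwar, 2007). The exponent $p$ barely changes the objective, but it keeps the marginals $u_{iT}$ stable, and a perturbation acts only through those marginals.

## 4 Analysis

### 4.1 Sufficient sizes

The first two lemmas concern steps 2 and 3 with arbitrary nonnegative coefficients. The *mean cost* of a solution $(\mathbf T,k_1,\dots,k_N)$ is $\frac1N\sum_ia_{iT_{k_i}}$.

**Lemma 4.1.** *Suppose every solution has mean cost at least 1, and some solution has mean cost $b\le5$ and uses only coefficients at most $L$. Then the optimal plan has $\Phi:=\frac1N\sum_{i,T}(a_{iT}u_{iT})^p=O(1)$, and the output has expected mean cost at most $b+O(\epsilon)$.*

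*Proof.* We have $0\le\lambda\,\mathrm{Ent}(z_i)\le\lambda\ln(KL^K)\le\epsilon$ and $L^\theta=e^\epsilon$. Comparison with the plan concentrated on the given solution yields $\Phi\le e^\epsilon b+\epsilon$. The expected mean cost is $\bar a=\frac1N\sum a_{iT}u_{iT}\ge1$. By Jensen's inequality, $\bar a\le\bar a^{\,p}\le L^\theta\Phi\le b+O(\epsilon)$. □

**Lemma 4.2.** *Let coefficients $a,a'$ give marginals $u,u'$ and, with the same race variables, outputs $\omega,\omega'$. Put*
$$g_{iT}=\big(a_{iT}^p u_{iT}^\theta-(a'_{iT})^p(u'_{iT})^\theta\big)(u'_{iT}-u_{iT}).$$
*Then*
$$\mathbb E\,\mathrm{dist}(\omega,\omega')\le3\Big(\frac2{\lambda N}\sum_{i,T}g_{iT}\Big)^{1/2}.$$
*Moreover, if $a'_{iT}=a_{iT}e^{-\Delta}$ with $|\Delta|\le\theta/2$, then $g_{iT}\le4(a_{iT}u_{iT})^p\Delta^2/\theta$.*

*Proof.* Let $z,z'$ be the two plans, and let $J_i=\sum(z_i-z_i')\ln(z_i/z_i')$. The derivative of each objective at its minimizer, in the direction of the other plan, is nonnegative. Adding these two inequalities gives
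$$\lambda\sum_iJ_i\le p\sum_{i,T}g_{iT}.$$

The first races disagree with probability at most $2\,\mathrm{TV}(Q,Q')\le2\,\mathrm{TV}(z_i,z_i')$. They both return $\mathbf T$ with probability at most $Q(\mathbf T)$, and
$$\sum_{\mathbf T}Q(\mathbf T)\,\mathrm{TV}\big(z_i(\cdot|\mathbf T),z'_i(\cdot|\mathbf T)\big)\le2\,\mathrm{TV}(z_i,z_i').$$
So the labels of $i$ differ with probability at most $6\,\mathrm{TV}(z_i,z_i')$, which is at most $3\sqrt{J_i}$ by Pinsker's inequality. Averaging over $i$ and using $p\le2$ proves the first claim.

For the second, drop the subscripts and write $u'=ue^y$. Then
$$g=(au)^p(1-e^{\theta y-p\Delta})(e^y-1).$$
This is positive only when $y$ lies between $0$ and $p\Delta/\theta$, and then both exponents lie in $[-1,1]$. There $|e^x-1|\le2|x|$, so
$$g\le4(au)^p|y|(p|\Delta|-\theta|y|)\le(au)^pp^2\Delta^2/\theta.\qquad\square$$

The weights $(au)^p$ come from the unhashed run and do not depend on $\phi$. We can therefore apply the variance bound (1) term by term.

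**Theorem 4.3.** *Let $\epsilon,\delta\in(0,1/2]$ and $\Lambda=\ln(K/(\epsilon\delta))$. There is a distance-based rule that is $(\epsilon,\delta)$-faithful for*

*(a) feature hashing with $m\ge CK^2\Lambda^3/(\epsilon^8\delta^2)$;*

*(b) Gaussian projection, and hashing with a suitable number $s=O(\Lambda^2/\epsilon^2)$ of functions, with $m\ge CK\Lambda^3/(\epsilon^4\delta^2)$.*

*Proof.* It suffices to obtain accuracy $O(\epsilon)$ and then rescale $\epsilon$.

Fix an optimal clustering. The mean of $t$ independent uniform points of a cluster serves that cluster at expected cost $1+1/t$ times its RSS (Inaba et al., 1994). A uniformly chosen input lies in a cluster with fewer than $t$ pool points with probability at most $Kt/(P+1)\le\epsilon$. Indeed, among $P+1$ exchangeable draws, at most $Kt$ fall in clusters that receive at most $t$ draws.

Since $\mathrm{OPT}\le N$, the best mean cost $b$ satisfies $\mathbb Eb\le1+\mathrm{OPT}/N+5\epsilon$. The cap at 4 is inactive on the original data, and replacing centers by cluster means only lowers the cost. Lemma 4.1 now gives the accuracy.

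For stability, fix the pool and put $\tau=\theta/12$ and $\pi=\pi(\tau)$. Call a pair *distorted* if $\phi$ changes its squared distance by a relative amount above $\tau$. Let $\mathcal E$ be the event that no pair of pool points is distorted, so $\Pr(\mathcal E^c)\le P^2\pi$. Call $i$ *bad* if $x_i$ forms a distorted pair with a pool point, which has probability at most $P\pi$.

Let $a'$ be the hashed coefficients and $\Delta_{iT}=\ln(a_{iT}/a'_{iT})$. All coefficients lie in $[1,5]$. Thus $|\Delta_{iT}|\le|a_{iT}-a'_{iT}|$, and (1) gives $\mathbb E\Delta_{iT}^2\le32/m$. On $\mathcal E$, if $i$ is not bad, (2) gives $|\Delta_{iT}|\le6\tau=\theta/2$. If $i$ is bad, we use $\sum_Tg_{iT}\le25\sum_T(u_{iT}+u'_{iT})=50$. Hence
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\frac1N\sum_{i,T}g_{iT}\Big]\le\frac{128\,\Phi}{\theta m}+50P\pi .$$
Lemma 4.2 and Jensen's inequality give
$$\mathbb E\,\mathrm{dist}\le P^2\pi+O\left(\sqrt{\frac{K\ell^2}{\epsilon^2m}+\frac{K\ell P\pi}{\epsilon}}\right).$$

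Here $P=O(K/\epsilon^2)$, $\ell=O(\Lambda/\epsilon)$ and $1/\tau=O(\Lambda/\epsilon^2)$. For (a), substitute $\pi\le2/(m\tau^2)$. For (b), the tail bounds of Section 2.3 make $\pi$ at most a sufficiently large fixed power of $\epsilon\delta/K$. □

At the price of logarithms in $N$, the accuracy can be made multiplicative and the unit ball dropped.

**Theorem 4.4.** *Let $N>K$ and $m\ge CK\ln^3(N/\delta)/(\epsilon^5\delta^2)$. Let $\phi$ be Gaussian, or hashing with a suitable number $s=O(\ln^2(N/\delta)/(\epsilon^3\delta))$ of functions. Some distance-based rule satisfies, for all $N$-point inputs,*
$$\mathbb E\,\mathrm{RSS}(A(X,r))\le(1+\epsilon)\mathrm{OPT},\qquad\mathbb E\,\mathrm{dist}(A(X,r),A(\phi X,r))\le\delta .$$

*Proof.* Use all points as the pool, so that $L=N^t\ge2N$, and define $\ell,\theta,p,\lambda$ from this $L$. The sampling fact above gives
$$D:=\min_{\mathbf T}\sum_i\min_k\|x_i-\mu_{T_k}\|^2\le(1+\epsilon)\mathrm{OPT}.$$
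If $D=0$, group identical points. Otherwise draw $\upsilon\in[0,1]$ uniformly from the seed, and round $D$ down to the nearest number $\hat D$ of the form $2^{j+\upsilon}$ with $j\in\mathbb Z$. Use $a_{iT}=N\|x_i-\mu_T\|^2/\hat D$. Lemma 4.1 applies with $b=D/\hat D<2$ and gives expected RSS at most $(1+O(\epsilon))\mathrm{OPT}$.

Put $\tau=\min(\theta/4,\delta/12)$. Except with probability $NL\pi(\tau)$, every $\|x_i-\mu_T\|^2$ is preserved to relative error $\tau$. On this event the two runs agree if $D=0$. If $D>0$, they choose the same $\hat D$ except with probability $3\tau$. In that case $a'_{iT}=a_{iT}e^{-\Delta_{iT}}$, where $|\Delta_{iT}|$ is at most twice the relative error, and hence at most $\theta/2$. Lemma 4.2 and (1) give
$$\mathbb E\,\mathrm{dist}\le NL\pi(\tau)+\delta/4+O\big(\sqrt{K\ell^2/(\epsilon^2m)}\big)\le\delta .$$
Rescaling $\epsilon$ completes the proof. □

### 4.2 Necessary sizes

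We construct data on which every good clustering encodes a word that correlates with a hidden random vector. Distinct words give distant clusterings, so the two runs must find exactly the same word. The hashed run, however, sees only a noisy copy of the vector.

We first show that a little noise prevents such agreement. The lemma is a variant of the bound of Bogdanov and Mossel (2011) on extracting common random bits.

**Lemma 4.5.** *Let $(U_i,Y_i)$, $i\in[n]$, be independent pairs. For $w\in\{0,1\}^n$, let $\chi_{wi}$ be functions into $[-1,1]$ such that*
$$\mathbb E\big[\,\mathbb E[\chi_{wi}(U_i)\mid Y_i]\,\big|\,U_i\big]=(1-\eta)\chi_{wi}(U_i), \tag{3}$$
*where $0\le\eta\le1$. Put $S_w=\sum_i\chi_{wi}(U_i)$. For all functions $f,f'$ into $\{0,1\}^n$ and all $\alpha\in(0,1]$,*
$$\Pr\big(f(U)=f'(Y),\ S_{f(U)}\ge\alpha n\big)\le e^{-\alpha^2\eta n/16}.$$

*Proof.* Let $\tilde U$ be a conditionally independent copy of $U$ given $Y$. The sets $B_w=\{f=w,\ S_w\ge\alpha n\}$ are disjoint. Fix $w$, and put $y_i=\alpha\chi_{wi}(U_i)/4$ and $F(U)=\prod_i(1+y_i)$. The pair $(U,\tilde U)$ is exchangeable and $x+1/x\ge2$ for $x>0$, so
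$$\Pr(U,\tilde U\in B_w)\le\mathbb E\big[\mathbf 1_{B_w}(U)\,F(\tilde U)/F(U)\big].$$
For $U\in B_w$, condition (3) gives
$$\frac{\mathbb E[F(\tilde U)\mid U]}{F(U)}=\prod_i\Big(1-\frac{\eta y_i}{1+y_i}\Big)\le e^{-\eta\sum_i(y_i-2y_i^2)}\le e^{-\alpha^2\eta n/8}.$$
Therefore
$$\Pr(U\in B_{f'(Y)})^2\le\mathbb E\sum_w\Pr(U\in B_w\mid Y)^2=\sum_w\Pr(U,\tilde U\in B_w)\le e^{-\alpha^2\eta n/8}.\qquad\square$$

**The code.** There are constants $q,\rho>0$ such that, for all large even $n$, some binary matrix $H$ with $n$ columns has the following properties. It has at most $n/2$ rows, none of them zero, and at most $q$ ones in each row and column. Over $\mathbb F_2$,
$$|Hy|\ge|y|\quad\text{whenever }|y|\le\rho n. \tag{4}$$
This is the unique-neighbor property of random biregular expanders (Sipser and Spielman, 1996). It splits approximate codewords into well-separated groups, a fact also used by Anshu et al. (2023). Using such a gap to obstruct stable algorithms is the idea behind the overlap gap property (Gamarnik, 2021).

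**The data.** Let $n$ be the largest even number with $2n+1\le K$, so that $K\le2n+4$. Each $v\in[n]$ has four features of its own. One carries a vector $o_v$ of length 10, and the others have basis vectors $e_{v0},e_{v1},e_v^*$. The constants $W$ and $\beta\ge200$ are fixed later. There are three kinds of points.

* *Gadgets.* For each $v$, take $W$ copies each of the corner $o_v$ and the arms $o_v+e_{v0}$ and $o_v+e_{v1}$.
* *Clauses.* For each row of $H$, with support $I$, and each odd-weight $b\in\{0,1\}^I$, take the point $\beta\sum_{v\in I}e_{v,1-b_v}$.
* *Probes.* Take $n$ points determined by independent variables $U_1,\dots,U_n$, all of type I or all of type II.

In **type I**, $U_i=\bot$ with probability $1/2$, and probe $i$ is then $200e_i^*$. Otherwise $U_i=(v,b)$ is uniform in $[n]\times\{0,1\}$, and the probe is $200e_{vb}$. Set $\chi_{wi}(\bot)=0$ and $\chi_{wi}(v,b)=(-1)^{w_v+b}$.

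In **type II**, $U_i$ is uniform on the unit circle and has first coordinate $V_i$. The probe is $(200+V_i)e_{i0}+(200-V_i)e_{i1}+e_i^*$. Set $\chi_{wi}(U_i)=(-1)^{w_i}V_i$.

We call the clauses and probes *light* points. The *gain* of a point $x$ from a center $c$ is $\gamma(x,c)=\|x\|^2-\|x-c\|^2$.

A word $w\in\{0,1\}^n$ has $2n+1$ *canonical centers*: the origin and, for each $v$, the points $o_v+e_{v,w_v}$ and $o_v+\frac12e_{v,1-w_v}$. They serve each gadget at cost $W/2$. Let $\gamma_w(x)\ge0$ be the best gain they offer a light point $x$. Its values are:

* for a clause, $\beta-100.25$ if $w|_I=b$, and $2\beta-101$ otherwise;
* for a type I probe, $299$, $99.75$ or $0$ when $\chi_{wi}$ is $1$, $-1$ or $0$;
* for a type II probe, $299+2\chi_{wi}$.

The total cost of the canonical centers is therefore
$$\mathrm{cost}(w)=c_U+(\beta-\tfrac34)|Hw|-\kappa S_w, \tag{5}$$
where $c_U$ does not depend on $w$, and $\kappa$ is $99.625$ in type I and $2$ in type II.

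A light point *touches* $v$ if it uses $e_{v0}$ or $e_{v1}$. Let $d_v$ be the number of light points touching $v$.

**Lemma 4.6.** *There is a constant $C_0$, depending only on $q$, such that for large $n$ the following hold with probability at least $0.9$: $\sum_vd_v^2\le C_0n$, and some $w$ has $Hw=0$ and $S_w\ge n/8$.*

We call such $U$ *typical*.

*Proof.* Since $\mathbb Ed_v^2=O(1)$, Markov's inequality gives the first property with probability at least $0.95$.

Write $S_w=\sum_v(-1)^{w_v}Z_v$. Given their absolute values, the nonzero $Z_v$ have independent uniform signs. Also $\mathbb E|Z_v|\ge0.3$. In type II this mean is $2/\pi$, and in type I exactly one probe touches $v$ with probability at least $\frac12e^{-1/2}$.

The kernel of $H$ projects onto some set of $n/2$ coordinates. Match the signs of $Z_v$ on that set, and extend to a codeword by a fixed map. The matched coordinates contribute mean at least $0.15n$, with variance $O(n)$ by bounded differences. The others contribute mean zero and variance $O(n)$. Chebyshev's inequality finishes the proof. □

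Next we read a word from a clustering. Among the $W^2$ pairs consisting of a copy of $o_v$ and a copy of $o_v+e_{v0}$, let $\tilde w_v(\omega)$ be the fraction that share a cluster. Relabeling one point changes $\tilde w$ by at most $1/W$ in $\ell_1$, so
$$\|\tilde w(\omega)-\tilde w(\omega')\|_1\le(N/W)\,\mathrm{dist}(\omega,\omega'). \tag{6}$$

**Lemma 4.7.** *There is a constant $C_1$, depending only on $q$ and $\beta$, with the following property. For typical $U$ and every $\omega$, there are a word $w$ and a number $\sigma\ge0$ such that*
$$\|\tilde w(\omega)-w\|_1\le C_1\sigma,\qquad\mathrm{RSS}(\omega)\ge\mathrm{cost}(w)+\frac{W\sigma}2-4W-\frac{C_1n}W .$$

*Proof.* Implied constants in this proof depend only on $q$ and $\beta$.

Let $k_v$ be the number of centroids within distance 5 of $o_v$. These balls are disjoint, and a centroid outside the ball of $v$ costs each point of that gadget at least 16. Let $WR_v$ be the gadget's contribution to $\mathrm{RSS}(\omega)$. For $k_v=0,1,2$ we have $R_v\ge16,\frac43,\frac12$ respectively. Thus
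$$\sigma_v:=R_v-\tfrac12+\tfrac23(k_v-2)$$
is nonnegative, and is at least $1/6$ unless $k_v=2$. Put $\sigma=\sum_v\sigma_v$. Since $\sum_vk_v\le2n+4$, the gadgets cost at least $W(n/2+\sigma-3)$.

Call $v$ *regular* if $\sigma_v<\sigma_0$, where $\sigma_0\le1/100$ is a constant chosen below. In a regular gadget, two of the three locations share their nearest centroid. They cannot be the two arms, which would give $R_v\ge1$. So they are the corner and one arm, and we let $w_v$ index the other arm. Then $R_v$ is at least $1/2$ plus the squared distances of the two centroids from their canonical positions. Each of these distances is therefore at most $\sqrt{\sigma_v}\le0.1$.

In a regular gadget, a copy not assigned to its nearest centroid pays at least $0.9^2-0.6^2>1/3$ extra. There are at most $3W\sigma_v$ such copies, so $|\tilde w_v-w_v|\le3\sigma_v$. At most $\sigma/\sigma_0$ gadgets are irregular, and for these we set $w_v=0$. This proves the first inequality.

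It remains to bound how much the light points gain beyond $\gamma_w$. First suppose $x$ is assigned to a centroid $c$ of a regular gadget $v$, with canonical position $c^*$. Then $|\gamma(x,c)-\gamma(x,c^*)|=O(\sqrt{\sigma_v})$, and we choose $\sigma_0$ so that this is at most 100. If $x$ does not touch $v$, then $\gamma(x,c^*)<-100$, so $\gamma(x,c)<0\le\gamma_w(x)$. The total excess gain from regular gadgets is thus $O(\sum_vd_v\sqrt{\sigma_v})=O(\sqrt{n\sigma})$.

There are at most $4+2\sigma/\sigma_0$ other centroids. Let $\Pi$ be the projection onto their span. Each of them gives $x$ a gain of at most $\|\Pi x\|^2$. Summing over light points,
$$\sum_x\|\Pi x\|^2\le\|\Pi\|_F\Big(\sum_{x,x'}\langle x,x'\rangle^2\Big)^{1/2}=O\big(\sqrt{n(\sigma+1)}\big).$$
The last step holds because light points have bounded norm, and distinct ones are orthogonal unless they touch a common $v$.

Altogether, $\mathrm{RSS}(\omega)\ge\mathrm{cost}(w)+W(\sigma-3)-O(\sqrt{n(\sigma+1)})$. The last term is at most $W(\sigma+1)/2+O(n/W)$ in absolute value, which gives the second inequality. □

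**Lemma 4.8.** *There are constants $\beta,W,\delta_1>0$ and, for large $n$, a map $\mathrm{dec}$ from clusterings to words, not depending on $U$, with the following property. If $U$ is typical, $\mathrm{RSS}(\omega)\le\mathrm{OPT}+n/W$ and $\mathrm{dist}(\omega,\omega')\le\delta_1$, then $\mathrm{dec}(\omega)=\mathrm{dec}(\omega')$ and $S_{\mathrm{dec}(\omega)}\ge n/32$.*

*Proof.* Put $\zeta=100/(\beta-1)$. First choose $\beta$ so that $2\zeta\le\rho/8$ and $2\sqrt{2\zeta C_0}\le1/32$. Next choose $W\ge16(C_1+1)$ with $200C_1/W\le\rho/8$. Since $N=O(n)$, we can then choose $\delta_1$ with $\delta_1N/W\le\rho n/8$.

Let $\mathcal R$ be a maximal subset of $\{w:|Hw|\le\zeta n\}$ whose pairwise distances exceed $\rho n$. Define $\mathrm{dec}(\omega)$ as an element of $\mathcal R$ nearest to $\tilde w(\omega)$ in $\ell_1$.

Typicality and (5) give $\mathrm{OPT}\le c_U-\kappa n/8$. Take $w$ and $\sigma$ from Lemma 4.7. For $n\ge64W$,
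$$(\beta-\tfrac34)|Hw|+\frac{W\sigma}2-\kappa S_w\le-\frac{\kappa n}8+4W+\frac{(C_1+1)n}W\le-\frac{\kappa n}{16}.$$
Hence $S_w\ge n/16$. Since $\kappa S_w\le100n$, we also get $|Hw|\le\zeta n$ and $\sigma\le200n/W$.

By maximality, some $w^*\in\mathcal R$ is within distance $\rho n$ of $w$. By (4), it is in fact within distance $2\zeta n$. Lemma 4.7 and (6) then place both $\tilde w(\omega)$ and $\tilde w(\omega')$ within $3\rho n/8$ of $w^*$, so both clusterings decode to $w^*$. Finally,
$$|S_w-S_{w^*}|\le2\sum_{v:\,w_v\ne w^*_v}d_v\le2n\sqrt{2\zeta C_0}\le n/32.\qquad\square$$

The next lemma explains the two exponents. A Gaussian projection blurs each probe with variance of order $1/m$. Feature hashing can disguise the feature $e_i^*$ as any one of $2n$ others, which is noise of order $n/m$.

**Lemma 4.9.** *For every constant $B\ge1$ there is $c>0$ such that the following holds as $n\to\infty$. Take either type I probes and feature hashing with $m\le cn^2$, or type II probes and a Gaussian projection with $m\le cn$. Then there are independent pairs $(U_i,Y_i)$ satisfying (3) with $\eta\ge B/n$, and data $\hat X$ computed from $Y$ and independent randomness, such that $(U,\phi X)$ and $(U,\hat X)$ are at total variation distance $o(1)$.*

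*Proof.* In both cases the simulator draws $\phi$ on all features other than the $e_i^*$. It remains to produce the images of the probes.

*Type I.* Put $\nu=2B/n$. If $U_i\ne\bot$, let $Y_i=U_i$. If $U_i=\bot$, let $Y_i$ be a uniform pair $(v,b)$ with probability $\nu$, and $\bot$ otherwise. Then
$$\mathbb E[\chi_{wi}(U_i)\mid Y_i]=\frac{\chi_{wi}(Y_i)}{1+\nu},\qquad\mathbb E[\chi_{wi}(Y_i)\mid U_i]=\chi_{wi}(U_i).$$
So (3) holds with $\eta=\nu/(1+\nu)\ge B/n$.

Let $j=\lfloor n^2/(2Bm)\rfloor$, which is at least 2 if $c\le1/(4B)$. The probability that more than $j$ of the $2n$ vectors $\phi(e_{vb})$ coincide is at most
$$2m\Big(\frac{en}{m(j+1)}\Big)^{j+1}\le2n^2\Big(\frac{2eB}n\Big)^3=o(1).$$

Suppose this does not happen. Since $\nu j/(2n)\le1/(2m)$, the uniform law on signed basis vectors is a mixture of two laws. With weight $\nu$ it is the law of $\phi(e_{vb})$ for a uniform pair $(v,b)$, and with weight $1-\nu$ it is some residual law. The simulator outputs $200\phi(e_{Y_i})$ if $Y_i\ne\bot$, and otherwise 200 times a fresh draw from the residual law. Given $U$, this is exactly the law of the hashed probes.

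*Type II.* Put $M=n/(8B)$ and $Y_i=U_i+\mathcal N(0,I_2/M)$. The map $u\mapsto\mathbb E[\mathbb E[U_i|Y_i]\mid U_i=u]$ commutes with rotations and reflections. It therefore equals $(1-\eta)u$ for some $\eta$, which gives (3). Taking the expected inner product with $U_i$ shows that $\eta=\mathbb E\|U_i-\mathbb E[U_i|Y_i]\|^2$.

Two points of the circle at distance $M^{-1/2}$ induce laws of $Y_i$ with TV at most $1/2$. The mean squared errors of any estimator at these two points thus sum to at least $1/(4M)$. Averaging over the circle gives $\eta\ge1/(8M)=B/n$.

Write $\phi=\Gamma/\sqrt m$ and $y_i=\Gamma(e_{i0}-e_{i1})$. Under $\Gamma$, probe $i$ becomes a vector known to the simulator, plus $V_iy_i$, plus an independent $\mathcal N(0,I)$. If $m\le M/4$, the chi-squared tail bound gives $\|y_i\|^2\le M$ for all $i$ with probability $1-o(1)$. The simulator then replaces the last two terms by $Y_{i,1}\,y_i+\mathcal N(0,I-y_iy_i^\top/M)$, which has the same conditional law. □

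We can now prove the lower bounds.

**Theorem 4.10.** *There are absolute constants $\epsilon_0,\delta_0,c_0>0$ such that the following holds for all large $K$, when the number $d$ of features is large enough in terms of $K$. Suppose a rule is $(\epsilon_0,\delta_0)$-faithful for $\phi:\mathbb R^d\to\mathbb R^m$.*

*(a) If $\phi$ is feature hashing, then $m\ge c_0K^2$.*

*(b) If $\phi$ is a Gaussian projection, then $m\ge c_0K$.*

*(c) If the rule is distance-based, then $m\ge c_0K$ for every distribution of linear maps $\phi$.*

*Proof.* Our data have bounded norms, so a constant rescaling puts them in the unit ball. They have $N=O(n)$ points. For small enough $\epsilon_0$ and $\delta_0$, Markov's inequality and Lemma 4.6 show that the hypotheses of Lemma 4.8 hold for $\omega=A(X,r)$ and $\omega'=A(\phi X,r)$ with probability at least $0.7$. On this event the two runs decode to one word $w$ with $S_w\ge n/32$.

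Suppose $m$ is below the threshold of Lemma 4.9 for $B=2^{14}$. Replace $\phi X$ by $\hat X$, and condition on $r$ and on the simulator's randomness. The two decoded words are now functions of $U$ and of $Y$ respectively. Lemma 4.5 with $\alpha=1/32$ bounds the probability of such agreement by $e^{-1}+o(1)<0.7$. This contradiction proves (a) and (b).

For (c), place the type II data in $\mathbb R^d$ by a uniformly random linear isometry $O:\mathbb R^{4n}\to\mathbb R^d$. The unhashed output does not depend on $O$. Condition on $\phi$ and factor it as $\phi_1\phi_2$, where $\phi_2$ has $m$ orthonormal rows. Then $\phi_2O$ is distributed as an $m\times4n$ corner of a Haar orthogonal matrix.

As $d\to\infty$, such a corner multiplied by $\sqrt d$ converges in total variation to a matrix of independent standard Gaussians (Diaconis et al., 1992). So, up to $o(1)$ in total variation, $\phi OX$ can be simulated from a Gaussian projection of $X$ and independent randomness. The argument for (b) now applies. □

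In the unit ball $\mathrm{OPT}\le N$, so these lower bounds also hold for $(1+\epsilon_0)$-approximate rules. The factor $K$ in Theorem 4.4 is therefore necessary. The data used for (a) and (b) have only $O(1)$ nonzero features per point, so sparsity of the inputs does not remove the obstacle.

## 5 Future Work

Our rule shows what a hashed data set determines, but it is not a practical replacement for Lloyd's algorithm. It would be useful to know the corresponding sizes for polynomial-time rules with a larger approximation ratio, such as K-means++ (Arthur and Vassilvitskii, 2007). Theorem 4.10 does not cover that regime. The logarithmic factors, the dependence on $\epsilon$ and $\delta$, and the transition from $K^2$ to $K$ as $s$ grows also remain open.

## 6 Conclusion

Preserving the clusters of near-optimal K-means is possible on every bounded data set, at a hash size independent of the number of points. Up to logarithms, that size is $K^2$ for feature hashing and $K$ for Gaussian projection, and polylogarithmically many hash functions attain the latter. In both cases it exceeds the known size for preserving the objective by a factor of about $K$.
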